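# NEAR-LINEAR LINKAGE AND TIGHT BOUNDS FOR k-MEDIANS HIERARCHICAL CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linkage methods cluster a dataset at all scales in a single run. For the k-medians objective, the natural method is the greedy rule `msi`. A recent paper proposed two cheaper variants, `r-msi` and `f-msi`, and implemented `f-msi` on graphs with n vertices and m edges in $O((m+n\sqrt m)\log(m+n))$ time.

We show that `f-msi` can be run exactly in near-linear time: $O(m+n\log n)$, plus the time to sort the adjacency lists. For fixed γ, its γ-approximate version needs only $O(n)$ approximate nearest neighbor operations in any metric space, which removes a factor $\log(n\Delta)$, where Δ is the aspect ratio. We also run `msi` itself in $O(\min\{n^2,(m+n)\sqrt n\}\log n)$ time, which is subquadratic on sparse graphs.

Finally, we determine the worst-case approximation ratios on well-separated instances. The ratio of `r-msi`, previously bounded by 8, is exactly 4. That of `msi` is exactly 3.

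## 1 INTRODUCTION

A hierarchical clustering of n points provides a partition into k clusters for every k, with each partition refining those that have fewer clusters. Linkage methods build one from the bottom up, always joining the two clusters that are closest under some linkage distance.

The k-medians objective adds up the distances from the points to the medoids of their clusters. It is meaningful for any distance function, and it summarizes each cluster by an actual data point. The associated greedy method, `msi` (Schubert, 2021), performs the merge that raises this objective the least. Its standard implementation takes cubic time.

Anonymous (2026) obtained faster methods by changing the merge rule. Their `r-msi` considers only the two current medoids as centers of a union. Their main algorithm, `f-msi`, never recomputes representatives, and multiplies the distance between two representatives by the size of the smaller cluster. In their experiments both methods come close to `msi` in quality. They also observe that `f-msi` scales much better on graphs than their bound predicts, a bound that is of order $n^{3/2}\log n$ even when $m=\Theta(n)$.

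This leaves open how fast these rules can be executed, and how good their clusterings are. We address both questions.

### 1.1 Our Contributions

The table compares our results with the bounds in Anonymous (2026), which are the best we know of. Here T is the time of one Approximate Nearest Neighbor (ANN) operation, γ is fixed, and Δ is the largest distance divided by the smallest.

| | Previous bound | This paper |
|---|---|---|
| `f-msi` on graphs | $O((m+n\sqrt m)\log(m+n))$ (their Theorem 4.5) | $O(m+n\log n)$ plus sorting |
| γ-approximate `f-msi` | $O(nT\log(n\Delta))$ (their Theorem 4.6) | $O(n(T+\log n))$ |
| `msi` | $O(n^3)$ | $O(\min\{n^2,(m+n)\sqrt n\}\log n)$ |
| Ratio of `r-msi`, separated instances | at most 8 (their Theorem 3.2) | exactly 4 |
| Ratio of `msi`, separated instances | none given | exactly 3 |

- **Algorithmic.** Our main result, Theorem 3.2, eliminates the term $n\sqrt m$ without changing the merge rule. For sorted adjacency lists, it matches the cost of reading the graph plus a comparison lower bound. Theorem 3.3 makes the number of ANN operations linear and independent of Δ. Theorem 4.1 shows that, when $m=\Theta(n)$, exact `msi` fits within the time bound previously known for its surrogate `f-msi`.
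- **Approximation.** Theorem 4.2 proves the ratios 4 and 3 under a weaker separation assumption than the one used before. Theorem 4.3 shows that neither ratio improves, however large the separation.

**Limitations.** This work is theoretical and contains no experiments. We do not know whether sorting the adjacency lists can be avoided for real weights. We prove no approximation guarantee for `f-msi`, or for instances without separation.

### 1.2 Related Work

**Methods for the k-medians objective.** Plaxton (2006) and Lin et al. (2010) construct hierarchies that are constant-factor approximations for all k, using algorithms that are not linkage methods. Großwendt et al. (2019) prove that Ward's method is a 2-approximation for k-means on well-separated instances. Strict separation, the assumption we use, comes from Balcan et al. (2008).

Our proof of Theorem 4.2 keeps the outline of Appendix C of Anonymous (2026): it considers maximal inner clusters and matches them to the remaining merges. We add sharper bounds on linkage distances and a charging scheme that uses each cluster only once.

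**Scalable linkage methods.** Keeping one heap per cluster goes back to Day and Edelsbrunner (1984), and Müllner (2011) keeps lazy lower bounds on nearest neighbor distances. Dhulipala et al. (2021) run exact `average-link` on graphs in $\tilde O(n\sqrt m)$ time by orienting the edges between clusters. We use that idea in Theorem 4.1. Tables of point-to-cluster values appear in Anonymous (2026) and in the work of Gowda et al. (2026) on Chamfer-linkage. The latter also minimizes over ordered pairs of clusters, as we do.

Abboud et al. (2019) use ANN queries to obtain subquadratic approximate linkage. Bateni et al. (2024) combine such queries with a lazy heap for centroid linkage, and obtain $\tilde O(nT)$ time when Δ is polynomial. Our Algorithm 2 adapts their loop. The new ingredient is a packing argument showing that, for `f-msi`, the loop makes only linearly many queries.

## 2 PRELIMINARIES

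We are given a set $\mathcal X$ of n points and a symmetric non-negative function `dist` with $\texttt{dist}(p,p)=0$. The triangle inequality is assumed only where stated.

For a point p and a cluster C, let $\texttt{dsum}(p,C)=\sum_{x\in C}\texttt{dist}(p,x)$. A *medoid* $m_C$ minimizes this sum over $p\in C$, and $\texttt{cost}(C)=\texttt{dsum}(m_C,C)$. The cost of a clustering is the total cost of its clusters. The *excess* of p on C is
$$e(p,C):=\texttt{dsum}(p,C)-\texttt{cost}(C).$$
It is non-negative when $p\in C$.

**Linkage Methods.** Initially, the singletons are the *active* clusters. Each iteration replaces two active clusters at minimum linkage distance by their union. The methods `msi`, `r-msi` and `f-msi` use, respectively,
$$\begin{aligned}
\texttt{dist}_{\texttt{msi}}(A,B)&=\texttt{cost}(A\cup B)-\texttt{cost}(A)-\texttt{cost}(B),\\
\texttt{dist}_r(A,B)&=\min\{e(m_A,B),\,e(m_B,A)\},\\
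\texttt{dist}_f(A,B)&=\min\{|A|,|B|\}\,\texttt{dist}(r_A,r_B).
\end{aligned}$$
Note that $\texttt{dist}_{\texttt{msi}}\le\texttt{dist}_r$. In `f-msi`, $r_A$ is the *representative* of A. A singleton is represented by its point, and a union keeps the representative of its larger part. A representative v is active if it represents an active cluster, which we denote by $C_v$.

Ties are broken arbitrarily. Our implementations produce a valid execution of the method, and our approximation bounds hold for every execution.

**Graph datasets.** A dataset may be given as a weighted graph with n vertices and m edges. The distance between adjacent vertices is the weight of their edge. All other pairs of distinct vertices are at distance K, a number that exceeds every weight.

## 3 THE f-msi ALGORITHM

When a cluster grows, its linkage distances to all larger clusters change. Updating these distances is the source of the term $n\sqrt m$ in the earlier bound. We avoid it by keeping only one number per cluster.

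For an active representative v, let $\texttt{nd}(v)$ be its distance to the nearest other active representative. No point ever becomes an active representative again, so $\texttt{nd}(v)$ never decreases.

**Proposition 3.1.** *At every iteration,*
$$\min_{A\ne B}\texttt{dist}_f(A,B)=\min_v|C_v|\,\texttt{nd}(v).$$
*If v attains the right-hand minimum and $u\neq v$ is an active representative nearest to v, then $(C_u,C_v)$ attains the left-hand one.*

*Proof.* Both sides equal the minimum of $|C_v|\,\texttt{dist}(v,u)$ over ordered pairs of distinct active representatives. The second claim follows because $\texttt{dist}_f(C_u,C_v)\le|C_v|\,\texttt{nd}(v)$. □

**f-msi for graphs.** Sort each adjacency list by weight. The *target* $\tau(v)$ of v is the first active representative in its list, or a dummy symbol ⊥ if there is none. In the latter case $\texttt{nd}(v)=K$.

A merge may change many targets, but all the affected vertices had the same target. We therefore group vertices by target. For each t that is an active representative or ⊥, a Fibonacci heap $H_t$ holds the active representatives v with $\tau(v)=t$, with keys $|C_v|\,\texttt{nd}(v)$. A further Fibonacci heap H holds every such t. Its key is the minimum key of $H_t$, or ∞ if $H_t$ is empty.

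**Algorithm 1** Graph version of `f-msi`
```
1: while at least two clusters are active do
2:    t ← minimum item of H;  v ← minimum item of H_t
3:    u ← t if t ≠ ⊥, and otherwise any active representative other than v
4:    for w in {u, v}: delete w from H_τ(w) and refresh the key of τ(w) in H
5:    merge C_u and C_v; let y be the surviving representative and x the other
6:    delete x from H;  L ← {y} ∪ (items of H_x);  discard H_x
7:    for w in L do
8:       advance in the list of w to its current target τ(w)
9:       insert w in H_τ(w); decrease the key of τ(w) in H if needed
```

The following theorem is proved in Appendix A.

**Theorem 3.2.** *Given adjacency lists sorted by weight, Algorithm 1 executes* `f-msi` *exactly in $O(m+n\log n)$ time and $O(m+n)$ space. Hence* `f-msi` *runs in $O((m+n)\log n)$ time for arbitrary weights, and in $O(m+n\log n)$ time for integer weights bounded by a polynomial in n. Listing the merges in order requires $\Omega(n\log n)$ comparisons, even when the lists are sorted.*

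**Subquadratic Approximation.** An execution is *γ-approximate* if every merged pair has linkage distance at most γ times the current minimum.

A *λ-ANN structure* maintains a subset of $\mathcal X$ under insertions and deletions. On a query it returns a stored point and its distance, which is at most λ times the smallest possible. We assume that the answers remain correct when operations depend on earlier answers; see Bateni et al. (2024) for a discussion. We write $\mathrm{ANN}(v)$ for the result of deleting v, querying v, and reinserting v.

**Algorithm 2** γ-Approximation of `f-msi`, for γ > λ
```
1: insert all points in the ANN structure
2: d_v ← dist(v, ANN(v)) for every v;  build a heap with keys |C_v|·d_v
3: while at least two clusters are active do
4:    v ← minimum item of the heap;  u ← ANN(v)
5:    if dist(v,u) ≤ (γ/λ)·d_v then
6:       merge C_u and C_v and update the key of the surviving representative
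7:       delete the other one from the heap and from the ANN structure
8:    else d_v ← dist(v,u) and update the key of v
```

One representative may reach line 8 many times. Appendix B shows that, for fixed γ and λ, this happens only a constant number of times on average.

**Theorem 3.3.** *Let $\mathcal X$ be a metric space with a λ-ANN structure whose operations take time T, and let $\gamma>\lambda\ge1$. Algorithm 2 is a γ-approximate execution of* `f-msi` *that runs in time*
$$O\big(n\,(T+\log n)\,(1+\log_{\gamma/\lambda}(2\lambda))\big).$$

The earlier bound is $O(nT\log_{\sqrt\gamma}(n\Delta))$ and uses $\lambda=\sqrt\gamma$. For that choice, our last factor is $2+\log_{\sqrt\gamma}2$. If γ is fixed and $T\ge\log n$, the whole execution thus takes $O(nT)$ time, the same bound as for inserting the points.

## 4 THE msi AND r-msi ALGORITHMS

Let $A_p$ be the active cluster that contains the point p. A *move* is a pair $(p,B)$, where $B\ne A_p$ is an active cluster; we say that B *moves to* p. The move merges $A_p$ and B, and its price is
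$$\texttt{price}(p,B):=e(p,A_p)+e(p,B).$$
Since
$$\texttt{dist}_{\texttt{msi}}(A,B)=\min_{p\in A\cup B}\{e(p,A)+e(p,B)\},$$
`msi` always performs a cheapest move. Likewise, `r-msi` performs a cheapest move among those in which p is the medoid of $A_p$.

**Time Complexity.** The value $e(p,B)$ stays fixed while B is active, and $e(p,A_p)$ is shared by all moves to p. So a point can keep its moves in one heap, which is not reordered when its own cluster grows. On a sparse graph we give such heaps only to points of high degree, and handle the other points through their edges (Appendix C).

**Theorem 4.1.** *On a graph with n vertices and m edges,* `msi` *can be executed exactly in $O(\min\{n^2,(m+n)\sqrt n\}\log n)$ time.*

Every distance matrix can be viewed as a complete graph, so the theorem covers all inputs.

**Theoretical Analyses.** We now assume that `dist` is a metric. The proofs are in Appendix D.

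A clustering $(C_1,\dots,C_k)$ satisfies *weak δ-center separation* if there are points $c_1,\dots,c_k\in\mathcal X$ with $\texttt{dist}(c_i,c_j)\ge\delta R_j$ for all $i\ne j$, where $R_j=\max_{x\in C_j}\texttt{dist}(x,c_j)$. It is *strictly separated* if $\texttt{dist}(x,y)<\texttt{dist}(x,z)$ whenever x and y lie in a cluster that does not contain z.

The earlier ratio of 8 assumes the first condition, with $\delta>4$, for an optimal clustering. This implies the second condition. Indeed, take distinct $x,y\in C_i$ and $z\in C_j$ with $j\neq i$, and let $R=\max\{R_i,R_j\}>0$. Then $\texttt{dist}(x,z)\ge(\delta-2)R>2R\ge\texttt{dist}(x,y)$.

**Theorem 4.2.** *Let $\mathcal C^*$ be any strictly separated k-clustering. The k-clustering built by* `r-msi` *costs at most $4\,\texttt{cost}(\mathcal C^*)$, and the one built by* `msi` *costs at most $3\,\texttt{cost}(\mathcal C^*)$.*

**Theorem 4.3.** *For every δ > 4, neither constant in Theorem 4.2 can be lowered, even if $\mathcal C^*$ is required to be optimal and to satisfy weak δ-center separation.*

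## A ANALYSIS OF f-msi FOR GRAPHS

We prove Theorem 3.2. A Fibonacci heap with $O(n)$ items supports insertion, find-minimum and decrease-key in $O(1)$ amortized time, and deletion in $O(\log n)$ amortized time (Fredman and Tarjan, 1987). We refresh a key by deleting and reinserting its item. The active representatives are kept in a linked list, for use in line 3.

**Correctness.** We claim that, at the start of each iteration, all targets and keys are as defined in Section 3. They are initialized in this way in $O(n)$ time.

A merge deactivates x and changes the size of $C_y$. A surviving representative $w\ne y$ therefore changes its target or key only if $\tau(w)=x$, that is, only if w lies in $H_x$. Lines 7–9 recompute the targets and keys of these vertices and of y. A heap other than $H_x$ loses items only in line 4, where its key in H is refreshed. It gains items only in line 9, where that key can only decrease. The claim follows, and by Proposition 3.1 every iteration merges a closest pair.

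**Complexity Analysis.** Lines 2–6 take $O(\log n+|L|)$ amortized time, because $H_x$ is simply traversed and discarded. Line 9 takes $O(1)$ amortized time per member of L.

Inactive vertices stay inactive, so the pointers into the adjacency lists only move forward. They make at most 2m steps in total. Each member of $L\setminus\{y\}$ has just lost its target and makes at least one step. Hence the sizes of the sets L add up to at most $2m+n$, and the total time is $O(m+n\log n)$. The heaps use $O(n)$ space.

Sorting the lists takes $O(m\log n)$ time in general. For polynomially bounded integers, a radix sort of all edges takes $O(m+n)$ time.

**Lower bound.** Let the graph be a perfect matching with distinct weights. Its adjacency lists are trivially sorted. The first $n/2$ merges contract its edges in increasing order of weight, since every other merge has linkage distance at least K. Listing these merges therefore sorts $n/2$ numbers. □

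## B SUBQUADRATIC APPROXIMATION

For an integer i, let $V_i$ be the set of points v that, at some moment, are active representatives with $\texttt{nd}(v)\in[2^i,2^{i+1})$. A point can belong to many of these sets, but their total size is linear. This is similar in spirit to the linear size of net-trees (Har-Peled and Mendel, 2006).

**Lemma B.1.** *In any metric space, and for any sequence of merges, $\sum_i|V_i|\le8n$.*

*Proof.* Call a set *r-separated* if its pairwise distances are at least r. Let $P(r)$ be the largest size of an r-separated subset of $\mathcal X$. Fix i and put $r=2^i$.

The set $V_i$ is r-separated. To see this, take distinct $v,v'\in V_i$, where the moment that witnesses v is no later than the one that witnesses $v'$. Then $v'$ is active at the first moment, so $\texttt{dist}(v,v')\ge r$.

Let S be an 8r-separated set of size $P(8r)$. Let $V'$ consist of the points of $V_i$ at distance at least $r/2$ from S, and let $V''=V_i\setminus V'$. The set $S\cup V'$ is $(r/2)$-separated, so
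$$|V'|\le P(r/2)-P(8r).$$

For each $v\in V''$, choose $s_v\in S$ with $\texttt{dist}(v,s_v)<r/2$. These points are distinct because $V_i$ is r-separated. Also choose a point $u_v$ with $r\le\texttt{dist}(v,u_v)<2r$, which exists by the definition of $V_i$. Then
$$r/2<\texttt{dist}(u_v,s_v)<5r/2.$$
Since S is 8r-separated, $u_v$ is at distance more than 3r from every point of $S\setminus\{s_v\}$ and from every $u_{v'}$ with $v'\neq v$. Adding all the points $u_v$ to S thus gives an $(r/2)$-separated set, so
$$|V''|\le P(r/2)-P(8r).$$

We conclude that $|V_i|\le2\big(P(2^{i-1})-P(2^{i+3})\big)$. The function P is non-increasing with values in $[1,n]$, so the sum over i telescopes to at most $8n$. □

**Proof of Correctness.** When $d_w$ is assigned, it satisfies $d_w\le\lambda\,\texttt{nd}(w)$. This remains true because $\texttt{nd}(w)$ never decreases. At a merge,
$$\texttt{dist}_f(C_u,C_v)\le|C_v|\,\texttt{dist}(v,u)\le\frac\gamma\lambda\min_w|C_w|\,d_w\le\gamma\min_w|C_w|\,\texttt{nd}(w).$$
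By Proposition 3.1, the execution is γ-approximate.

**Running time.** Fix v and i, and consider the executions of line 8 for v while $\texttt{nd}(v)\in[2^i,2^{i+1})$. The values assigned to $d_v$ lie in $[2^i,\lambda2^{i+1})$, and each exceeds the previous one by a factor greater than $\gamma/\lambda$. So there are at most $1+\log_{\gamma/\lambda}(2\lambda)$ such executions, and there are none unless $v\in V_i$.

By Lemma B.1, line 8 runs at most $8n(1+\log_{\gamma/\lambda}(2\lambda))$ times. Line 6 runs $n-1$ times. Each iteration takes $O(T+\log n)$ time and the initialization takes $O(nT)$ time. This proves Theorem 3.3. □

## C TIME COMPLEXITY OF msi

We prove Theorem 4.1. Let $s(p,C)$ be the sum of $K-\texttt{dist}(p,q)$ over the neighbors q of p in C. Put $x_p=s(p,A_p)$ and, for an active cluster A, put $g(A)=\max_{p\in A}x_p$. Then $\texttt{cost}(A)=K(|A|-1)-g(A)$, and
$$\texttt{price}(p,B)=K+g(A_p)+g(B)-x_p-s(p,B).\tag{1}$$

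A point is *heavy* if its degree exceeds $\sqrt n$, and *light* otherwise. The *volume* of a cluster is $\mathrm{vol}(A)=\sum_{p\in A}(1+\deg p)$. The total volume is $M=n+2m$.

When A and A′ are merged, with $\mathrm{vol}(A')\le\mathrm{vol}(A)$, the union keeps the name A. We relabel the points of A′ and scan their edges. Only the endpoints of edges between A and A′ change their values $x_p$, and these values increase. The scan therefore yields the new values $x_p$ and the new $g(A)$ in $O(\mathrm{vol}(A'))$ time. Whenever a point is scanned, the volume of its cluster at least doubles. Hence, over all merges,
$$\sum\mathrm{vol}(A')=O(M\log n).\tag{2}$$

We divide the moves into three classes.

**Moves to heavy points.** Each heavy point p stores $s(p,B)$ for every active $B\ne A_p$, in a binary heap with keys $g(B)-s(p,B)$. By (1), the top of this heap gives a cheapest move to p. Since $s(p,\cdot)$ is additive, a merge requires at most two deletions and one insertion per heap. There are at most $2m/\sqrt n$ heavy points. Building, updating and inspecting their heaps thus takes $O(m\sqrt n\log n)$ time overall.

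**Moves to adjacent light points.** An *item* is a move $(p,B)$ in which p is light and has a neighbor in B. We keep the items in three levels of binary heaps.

1. For each unordered pair $\{A,B\}$ with at least one item, the heap $P_{AB}$ holds the items that merge A and B. An item $(p,C)$ has key $-x_p-s(p,C)$.
2. The pair is *owned* by its cluster of larger volume, with ties broken arbitrarily. If A is the owner, the pair is stored in a heap $Q_A$ with key $g(B)+\min P_{AB}$. Each cluster also keeps a list of its pairs that it does not own.
3. A global heap holds each cluster A with key $g(A)+\min Q_A$.

By (1), the top of the global heap leads to a cheapest item. We locate items and pairs through balanced search trees. Inserting, deleting or changing an item then takes $O(\log n)$ time, including its effect on the upper levels. Merging A′ into A requires three kinds of updates.

- We delete the items that involve A′, and create or modify the corresponding items of the union. This affects $O(\mathrm{vol}(A'))$ items. By (2), the total time is $O(M\log^2n)$.
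- We update all items of each light point whose value $x_p$ changed. Such a point has at most $\sqrt n$ items. Each change is caused by an edge becoming internal to a cluster, which happens once per edge. The total time is $O(m\sqrt n\log n)$.
- We account for the new values of $g(A)$ and $\mathrm{vol}(A)$. Pairs owned by A keep their owner, and together they need only one update of the global heap. For each other pair $\{A,B\}$, we recompute the owner and the key. Before the merge, such a B was adjacent to A and had at least its volume. So there are at most $\min\{\mathrm{vol}(A),M/\mathrm{vol}(A)\}\le\sqrt M$ such pairs. The total time is $O(n\sqrt M\log n)$.

**Remaining moves.** These have $s(p,B)=0$. We maintain, in one more heap, an active cluster $B_0$ that minimizes g. By (1), every remaining move has price at least $K+g(B_0)$. Moving $B_0$ to the medoid of any other cluster has price at most $K+g(B_0)$.

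If some move in the first two classes is cheaper than $K+g(B_0)$, we perform the cheapest such move. Otherwise, we merge $B_0$ with any other cluster. In both cases we merge a closest pair.

Since $n\le M$, the total time is $O(M\sqrt n\log n)$. Alternatively, we may treat all n points as heavy. Then only the first class is needed, and the stored sums give the new values of $x_p$ and g in $O(n)$ time per merge. This takes $O(n^2\log n)$ time. We choose the faster option. □

## D PROOFS OF THE APPROXIMATION BOUNDS

### D.1 Proof of Theorem 4.2

Write $\mathcal C^*=(C_1,\dots,C_k)$, and let $c_i$ be a medoid of $C_i$. A non-empty set S is *inner* if $S\subseteq C_i$ for some i. In that case, define
$$D(S)=\texttt{dsum}(c_i,S),\qquad\rho(S)=\min_{x\in S}\texttt{dist}(c_i,x).$$
Using the point of S closest to $c_i$ as a center gives
$$\texttt{cost}(S)\le D(S)+|S|\rho(S)\le2D(S).\tag{3}$$

We treat both methods together and write $\texttt{dist}_L$ for the linkage distance in use.

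- For `r-msi`, let $\alpha=4$ and $\chi(S)=2D(S)$.
- For `msi`, let $\alpha=3$ and $\chi(S)=3D(S)-\texttt{cost}(S)$.

By (3), in both cases
$$\chi(S)\ge0\quad\text{and}\quad\texttt{cost}(S)+\chi(S)\le\alpha D(S).\tag{4}$$

**Lemma D.1.** *Let S and T be disjoint non-empty subsets of $C_i$. Then*

(a) $\texttt{dist}_L(S,T)\le\max\{\chi(S),\chi(T)\}$;

(b) $\texttt{dist}_L(S,T)\le\chi(U)$ *whenever* $S\cup T\subseteq U\subseteq C_i$.

*Proof.* Summing the triangle inequality over S gives $|S|\,\texttt{dist}(m_S,c_i)\le D(S)+\texttt{cost}(S)$. Hence
$$\texttt{dist}_L(S,T)\le e(m_S,T)\le D(T)-\texttt{cost}(T)+\frac{|T|}{|S|}\big(D(S)+\texttt{cost}(S)\big).\tag{5}$$
Average (5) and the same inequality with S and T exchanged, with weights $|S|$ and $|T|$ respectively. The costs cancel, leaving
$$\texttt{dist}_L(S,T)\le2\,\frac{|S|D(T)+|T|D(S)}{|S|+|T|}.\tag{6}$$
The right side is at most $2\max\{D(S),D(T)\}$. This proves both parts for `r-msi`.

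For `msi`, applying (3) to $S\cup T$ also gives
$$\texttt{dist}_L(S,T)\le2D(S)+2D(T)-\texttt{cost}(S)-\texttt{cost}(T).\tag{7}$$
To prove (a), assume without loss of generality that $D(T)\ge D(S)$.

Case 1) $|T|\ge|S|$. The right side of (6) is at most $D(S)+D(T)$. Averaging this with (7) gives $\texttt{dist}_L(S,T)\le(\chi(S)+\chi(T))/2$.

Case 2) $|T|<|S|$. The right side of (5) is at most $D(S)+D(T)+\texttt{cost}(S)-\texttt{cost}(T)$. Averaging this with (7) gives
$$\texttt{dist}_L(S,T)\le\tfrac32\big(D(S)+D(T)\big)-\texttt{cost}(T)\le\chi(T).$$

To prove (b), put $\rho=\rho(U)$. We have $D(S)\ge|S|\rho$, $D(T)\ge|T|\rho$ and $2(|S|^2+|T|^2)\ge(|S|+|T|)^2$. So the right side of (6) equals
$$2D(S\cup T)-2\,\frac{|S|D(S)+|T|D(T)}{|S|+|T|}\le\sum_{x\in S\cup T}\big(2\,\texttt{dist}(c_i,x)-\rho\big).$$
The summand is non-negative on all of U, so the sum is at most $2D(U)-|U|\rho$. By (3), this is at most $3D(U)-\texttt{cost}(U)$. □

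**Pieces.** Consider the first $n-k$ merges. A *piece* is a cluster that is inclusion-maximal among the inner clusters that are active at some moment, up to and including the end of these merges. The pieces partition each $C_i$. Let $\mathcal P$ be the set of pieces.

Building the pieces takes $n-|\mathcal P|$ merges, which raise the cost by $\sum_{S\in\mathcal P}\texttt{cost}(S)$ in total. We call the other $|\mathcal P|-k$ merges *outer*.

The *exit time* of a piece is the iteration in which it is merged with another cluster, or ∞ if there is no such iteration. That merge is outer. At the start of any iteration up to its exit time, a piece is a union of active clusters.

By maximality, two pieces of the same $C_i$ are never merged with each other, so their finite exit times are distinct. Order the pieces of each $C_i$ by exit time, and call all but the last one *early*. There are $|\mathcal P|-k$ early pieces.

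**Lemma D.2.** *No merge joins two early pieces.*

*Proof.* Suppose that early pieces A and B are merged, say by the move $(p,B)$ with $p\in A$. They lie in different clusters of $\mathcal C^*$. Since B is early, a piece in its cluster of $\mathcal C^*$ exits strictly later. That piece contains an active cluster B′. By strict separation, every point of B is closer to $m_{B'}$ than to p. Therefore
$$\texttt{dist}_L(B,B')\le e(m_{B'},B)<e(p,B)\le\texttt{dist}_L(A,B),$$
which contradicts the greedy choice. □

**Charging.** Match each early piece that has a finite exit time to the merge in which it exits. By Lemma D.2, these merges are distinct. The remaining outer merges are as numerous as the early pieces with infinite exit time, and we match them arbitrarily. Every outer merge now occurs no later than the exit time of its matched piece.

Fix i, and let $S_1,\dots,S_h$ be the pieces of $C_i$ in order. Put $\mu_j=\min_{l\ge j}\chi(S_l)$. For $j<h$, consider the merge matched to $S_j$, and choose $l>j$ with $\chi(S_l)=\mu_{j+1}$.

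Just before this merge, both $S_j$ and $S_l$ are unions of active clusters. If both are active, apply Lemma D.1(a) to them. Otherwise, one of them contains two active clusters, and we apply Lemma D.1(b). In either case, some active pair has linkage distance at most
$$\max\{\chi(S_j),\mu_{j+1}\}=\chi(S_j)+\mu_{j+1}-\mu_j.$$
The method is greedy and $\texttt{dist}_{\texttt{msi}}\le\texttt{dist}_L$, so the merge raises the cost by at most this amount.

The sum over $j<h$ telescopes to $\sum_{j\le h}\chi(S_j)-\mu_1$, and $\mu_1\ge0$. Adding over i and using (4), the final cost is at most
$$\sum_{S\in\mathcal P}\big(\texttt{cost}(S)+\chi(S)\big)\le\alpha\sum_{S\in\mathcal P}D(S)=\alpha\,\texttt{cost}(\mathcal C^*).\qquad\square$$

### D.2 Proof of Theorem 4.3

**The instance.** Fix $0<\epsilon<1/20$ and an integer $q\ge10$. Let N be sufficiently large. Asymptotic notation refers to N, with ε and q fixed. Put $a=1-2\epsilon$ for `msi` and $a=2-2\epsilon$ for `r-msi`. In both cases, put
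$$b=2+a/2,\qquad\beta=2-2\epsilon,\qquad\ell=2-\epsilon.$$
We use the shortest-path metric of a graph with a central vertex c and the following parts.

- There are q *petals*. Each consists of a *tip* and N *regular points*. Each regular point is joined to c by an edge of length 1, and to its tip by an edge of length a.
- A vertex y is joined to c by an edge of length $a/2$. A vertex z is joined to y by an edge of length 2, so that $\texttt{dist}(c,z)=b$.
- There are q *outliers*, each joined to c by an edge of length $\ell N$.

We place two copies of each tip, two copies of y, $\lceil\beta N/b\rceil$ copies of z, and one point at every other vertex. We compute as if copies were at distance zero. To obtain a proper metric, give them a sufficiently small positive mutual distance. This preserves all the strict comparisons below.

The *core* consists of all points other than the outliers. Let $k=q+1$, and let $\mathcal C^*$ consist of the core and the q outliers as singletons. The core lies within distance 3 of c, so weak δ-center separation holds for large N.

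**Optimality of $\mathcal C^*$.** Its cost is at most
$$U:=\texttt{dsum}(c,\text{core})=(q+\beta)N+O(1).$$
We show that any k centers incur cost at least U. Suppose that j outliers are not centers. They pay at least $j\ell N$, and the core contains $j+1$ centers.

Case 1) c is a center. If $j=0$, the cost is U. Otherwise, consider the saving due to each further center in the core. Up to $O(1)$, it is $\beta N$ for z, $\beta aN/(2b)$ for y, $\max\{0,1-a\}N$ for a tip, and zero for a regular point. Each is at most $\beta N$, so the cost is at least $U+j\epsilon N-O(1)>U$.

Case 2) c is not a center. At least $q-j-1$ petals contain no center. Each regular point of such a petal pays at least $1+a/2>1.45$. The cost is at least
$$\big(j\ell+1.45(q-j-1)\big)N\ge1.45(q-1)N\ge(q+3)N>U.$$

Thus $\mathcal C^*$ is optimal and has cost U.

**The execution.** All moves are allowed for `msi`, and only moves to medoids are allowed for `r-msi`.

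*Phase 1.* The copies of each vertex merge first. Then c joins the two copies of y, since $a/2$ is the smallest distance between distinct vertices. The resulting cluster Y has medoid y and cost $a/2$. From this point on, `r-msi` does not allow moves to c.

*Phase 2.* The regular points join their tips one at a time, each at price a. A partially formed petal has its tip as medoid. Every other allowed move has price greater than a:

- A regular point is at distance at least $\min\{2,2a,1+a/2\}>a$ from every other vertex except its tip and c. A move to c is allowed only for `msi`, where $a<1$.
- Each point of a partially formed petal is at distance at least a from every allowed destination. Because of the two copies of the tip, moving it has price at least 2a.
- Moving Y has price at least $3-a/2>a$.
- Moving an outlier or the cluster of z has price $\Omega(N)$.

*Phase 3.* Once the petals are complete, moving any cluster other than Y has price $\Omega(N)$. Moving Y has price 6 for the destination z, price $3+3.5a>6$ for a tip, and price $\Omega(N)$ for a regular point or an outlier. So Y joins the copies of z. We call the resulting cluster the *tail*. Its medoid is z.

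*Phase 4.* The active clusters are now the q petals, the tail and the q outliers. The table lists prices divided by N, up to an error $O(1/N)$.

| Move | Price / N |
|---|---|
| petal to another tip | $(2+a)-a=2$ |
| petal to z | $1+b-a>2$ |
| petal to a regular point of another petal (`msi` only) | $a+(2-a)=2$ |
| petal to c (`msi` only) | $\beta+(1-a)=2$ |
| petal to y (`msi` only) | $2\beta/b+(1-a/2)>2$ |
| tail to a point of a petal | at least $\beta(1+b)/b>2$ |
| any cluster to an outlier | at least $2\ell>2$ |
| singleton outlier to a tip or to z | $\ell<2$ |

So the next merge attaches an outlier to a petal or to the tail. The distances from an outlier to the core points differ by at most 3. Attached outliers therefore change the excess of a core point by only $O(1)$. The medoids stay at the tips and at z, since every other vertex is worse by $\Omega(N)$. Hence the table remains valid until all q outliers have been attached.

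At that moment there are exactly k clusters, with total cost at least $q(a+\ell)N$. The approximation ratio is therefore at least
$$\frac{q(a+\ell)}{q+\beta}-O(1/N).$$
Now $a+\ell$ equals $3-3\epsilon$ for `msi` and $4-3\epsilon$ for `r-msi`. Taking ε small, then q large, and then N large proves the theorem. □
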